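\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\calh}{\mathcal H}
\newcommand{\cals}{\mathcal S}
\newcommand{\sn}[1]{\|#1\|_\infty}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Quasi-optimal greedy points for the error of\\ regularized kernel interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized $P$-greedy algorithm of Santin, Wittwar and Haasdonk controls the
worst case error of regularized kernel interpolation through an auxiliary power
function. We analyze the error itself. For a continuous positive definite kernel on
a compact set and a regularization parameter $\lambda>0$, with repeated points
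allowed, we determine the smallest error achievable with $n$ points up to the factor
$16$, for all $n$ beyond an initial range which depends on the kernel and on
$\lambda$. The bound is met by one of the first $n$ iterates of a modified greedy
rule. For H\"older continuous kernels and fixed $\lambda$, its $n$-th iterate is
asymptotically within the factor $\sqrt{14}$ of the best $n$ points, whereas the
original rule can lose a factor $n^{1/4}/8$ for infinitely many $n$. For fixed
$\lambda\le1$ the new rule has error $O(\sqrt{m^{d-1}/n})$ in dimension $d$, with
$m=\log n$ for inverse multiquadrics and $m=\log n/\log\log n$ for the Gaussian. On
sets with interior, no estimate through the posterior variance can go below the order
$\sqrt{m^d/n}$. The analysis also covers noise of variance at most $\lambda$.
\end{abstract}

\section{Regularized interpolation and power functions}\label{sec:intro}

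We want to recover a function $f$ on a compact set $\Omega\subset\R^d$ from its values
at points $X=(x_1,\dots,x_n)$ which we are free to choose. Throughout, $K$ is a
continuous kernel on $\Omega$ with positive semidefinite kernel matrices, $\calh$ is
its native space, $K_x:=K(\cdot,x)$, and $\kappa:=\max_xK(x,x)>0$. Background on
these objects can be found in \cite{W}. We write $\|\cdot\|$ for the norm of $\calh$
and $\sn\cdot$ for the supremum norm on $\Omega$.

For $\lambda>0$, the regularized interpolant $s_X(f)$ minimizes
$\sum_i(f(x_i)-s(x_i))^2+\lambda\|s\|^2$ over $s\in\calh$. It has a Lagrange form
$s_X(f)=\sum_if(x_i)\ell_i$, and we set
\[
P_X(x):=\sup_{\|f\|\le1}|f(x)-s_X(f)(x)|,\qquad
\Lambda_X^2:=\sum_i\ell_i^2,\qquad V_X:=P_X^2+\lambda\Lambda_X^2 .
\]
Thus the power function $P_X$ is the exact worst case error, while $V_X$ is the
posterior variance of Gaussian process regression. If the data carry centered,
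uncorrelated noise of variance $\sigma^2$, the worst case mean squared error over
$\|f\|\le 1$ is $R_X^2$, where
\[
R_X:=\big(P_X^2+\sigma^2\Lambda_X^2\big)^{1/2},\qquad\text{and we put}\qquad
E_n:=\inf_{|X|\le n}\sn{R_X}.
\]
We assume $0\le\sigma^2\le\lambda$. The case of main interest is that of exact data,
$\sigma=0$, where $R_X=P_X$.

Points may be repeated, and they are counted with multiplicity. If $\Omega$ has no
isolated points this does not affect $E_n$, because $\sn{R_X}$ is continuous in $X$.
On a finite set it does matter. For a sequence of points we write $P_n,V_n,R_n$ for
the functions belonging to the first $n$ of them.

Santin, Wittwar and Haasdonk \cite{SWH} extended the $P$-greedy algorithm
\cite{DSW} to this setting. The convergence theory for $\lambda=0$ \cite{SH,NPU} rests
on results for orthogonal projections \cite{DPW}, which do not apply to $P_X$. They
therefore maximize at each step an auxiliary power function $Q_n$, equal to
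$(\lambda+V_n)^{1/2}$ away from the selected points and to zero on them. Their main
theorem concerns kernels $K(x,y)=\Phi(x-y)$ on sufficiently regular domains, and for
large $n$ it gives
\begin{equation}\label{eq:swh}
\sn{P_n}\le\sn{Q_n}\le C\big(n^{-\tau/d+1/2}+\sqrt\lambda\big)\quad\text{or}\quad
\sn{P_n}\le\sn{Q_n}\le C\big(e^{-cn^{1/(2d)}}+\sqrt\lambda\big).
\end{equation}
The first bound is for Sobolev kernels,
$\hat\Phi(\omega)\asymp(1+|\omega|^2)^{-\tau}$ with $\tau>d/2$. The second is for the
Gaussian and the inverse multiquadric (IMQ).

The same rule is known in Bayesian optimization as maximum variance reduction
\cite{V}. Iwazaki and Takeno \cite{IT} bound $\sn{V_n}$ by a multiple of $\lambda/n$
times the maximal information gain, whose order was determined by Janz, Akhavan and
Tsybakov \cite{JAT}. For $t\ge1$ let
\begin{equation}\label{eq:m}
L:=\log(e^e+t),\qquad m:=L\ \text{ for the IMQ},\qquad m:=L/\log L\ \text{ for the Gaussian}.
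\end{equation}
With $t=n/\lambda$, these two papers give
$\sn{P_n}^2\le\sn{V_n}\le C\lambda Lm^d/n$ for large $n$, which is the best published
estimate we know. All these results reach the error through $V_n$, and they do not
compare it with the error of the best points. Selection by $P_n$ itself is used in
\cite{BMPT}, where the subject is a stopping rule.

The aim of this paper is to make that comparison. After deriving update formulas in
Section~\ref{sec:iter}, we prove in Section~\ref{sec:error} a lower bound on $E_n$ for
every kernel. For $\sigma=0$ it is an increment of the maximal effective dimension. In
Section~\ref{sec:greedy} we consider the rule which follows \cite{SWH} until
$\sn{V_n}$ reaches a threshold, and maximizes $R_n$ afterwards. Beyond an initial range
of $n$, its best iterate meets the lower bound up to an absolute constant. For H\"older
continuous kernels and fixed $\lambda$ we obtain
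\[
\limsup_{n\to\infty}\ \sn{R_n}/E_n\le\sqrt{14}
\]
(Theorem~\ref{th:main}). For the Gaussian and the IMQ, $\lambda\le1$, $\sigma=0$ and a
suitable threshold, this leads to
\[
\sn{P_n}^2\le C\lambda\,m^{d-1}/n\qquad\text{for }n\ge C\log^{d+2}(e+1/\lambda),
\]
although $\sn{V_X}\ge c\lambda m^d/n$ for any $n$ points if $\Omega$ has interior
(Theorem~\ref{th:rates}). Section~\ref{sec:example} shows that for general kernels the
rule of \cite{SWH} has to be modified. Whether this is needed for the Gaussian and the
IMQ remains open.

\section{Iterative computation of the error}\label{sec:iter}

We write $(g\otimes g)f:=(f,g)g$ and
\[
T_X:=\frac1\lambda\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad B_X:=(I+T_X)^{-1},\qquad
\alpha:=\sigma^2/\lambda\in[0,1].
\]
The normal equation of the regularized interpolant is $(I+T_X)s_X(f)=T_Xf$, so
$f-s_X(f)=B_Xf$. We also use the ridge regression identity
\begin{equation}\label{eq:ridge}
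\min_y\big\{\|y\|^2+\|z-Uy\|^2\big\}=\big(z,(I+UU^*)^{-1}z\big),
\end{equation}
valid for any bounded operator $U$ between Hilbert spaces. The following facts are
elementary.

\begin{proposition}\label{prop:basic}
For all $X$ and $x\in\Omega$ the following hold.
\begin{enumerate}[i)]
\item $P_X(x)=\|B_XK_x\|$, $V_X(x)=(K_x,B_XK_x)$ and
$R_X^2=(1-\alpha)P_X^2+\alpha V_X$. In particular
$P_X^2\le R_X^2\le V_X\le\sqrt\kappa\,P_X$.
\item $V_X(x)=\min_{c\in\R^n}\{\|K_x-\sum_ic_iK_{x_i}\|^2+\lambda|c|^2\}$. Hence $V_X$
does not increase when points are added, and it does not decrease with $\lambda$.
\item Let $X'=(X,y)$, $g:=B_XK_y$ and $q:=\lambda+V_X(y)$. Then
$B_{X'}=B_X-g\otimes g/q$ and
\[
V_{X'}=V_X-\frac{g^2}q,\qquad
P_{X'}^2=P_X^2-\frac{2\,g\cdot B_Xg}q+\frac{g^2P_X(y)^2}{q^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We have $(f-s_X(f))(x)=(f,B_XK_x)$ and $\ell_i(x)=\lambda^{-1}(K_{x_i},B_XK_x)$. Thus
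\[
\lambda\Lambda_X(x)^2=(B_XK_x,T_XB_XK_x)=(K_x,B_XK_x)-\|B_XK_x\|^2 .
\]
This gives i), the last inequality by Cauchy--Schwarz. Item ii) is \eqref{eq:ridge}
with $Uy=\lambda^{-1/2}\sum_iy_iK_{x_i}$. Item iii) is the Sherman--Morrison formula
inserted in i).
\end{proof}

Both $g$ and $B_Xg$ are residuals of regularized interpolation on $X$. With the
Cholesky factor of the regularized kernel matrix, updating $P_X$ on $N$ candidate
points therefore takes $O(Nn+n^2)$ operations, just as updating $V_X$ does.

We will need to know that the variance at a new point is rarely large.

\begin{proposition}\label{prop:cover}
For each $\eta>0$ and each sequence in $\Omega$, only finitely many $k$ satisfy
$V_k(x_{k+1})>\eta\lambda$. If $K$ is H\"older continuous, there are $C,\gamma>0$
depending only on $K$ and $\Omega$ such that $E_n\le C\sqrt{1+\lambda}\,n^{-\gamma}$.
\end{proposition}

\begin{proof}
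By compactness, $\Omega$ splits into a finite number $M(\epsilon)$ of cells on which
$\|K_x-K_y\|\le\epsilon$. If the cell of $x$ contains $j\ge1$ points of $X$, taking
$c_i=1/j$ on them in Proposition~\ref{prop:basic}~ii) gives
$V_X(x)\le\epsilon^2+\lambda/j$. With $\epsilon^2=\eta\lambda/2$, each cell accounts for
at most $1+2/\eta$ of the indices in question.

For a H\"older kernel, $M(\epsilon)\le C\epsilon^{-p}$ for some $p>0$ and all
$\epsilon\le1$. For large $n$, take $\epsilon=n^{-1/(2p)}$ and put
$\lfloor n/M(\epsilon)\rfloor\ge c\sqrt n$ points in each cell. For the other $n$, use
$E_n^2\le\kappa$.
\end{proof}

\section{Effective dimension and error estimation}\label{sec:error}

Let $\cals_t$ be the set of finite sums $S=\sum_iw_iK_{z_i}\otimes K_{z_i}$ with
$z_i\in\Omega$, $w_i\ge0$ and $\sum_iw_i\le t$. Then $T_X\in\cals_{n/\lambda}$ if
$|X|\le n$. We consider the effective dimension, the information gain, and their
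combination
\[
D(S):=\tr S(I+S)^{-1},\qquad\Gamma(S):=\log\det(I+S),\qquad F:=(1-\alpha)D+\alpha\Gamma .
\]
They are monotone in $S$. Their suprema over $\cals_t$ are denoted by $D^*(t)$,
$\Gamma^*(t)$ and $F^*(t)$. These are nondecreasing in $t$, and
$D^*(t)\le F^*(t)\le\Gamma^*(t)\le\kappa t$. The error will be governed by
\[
\Delta(t):=\frac{F^*(t)-F^*(t/2)}t .
\]

The reason is that $R_X^2$ is a derivative of $F$. Indeed, $F(S)=\tr\varphi(S)$ with
the concave function $\varphi(a):=(1-\alpha)\frac a{1+a}+\alpha\log(1+a)$, and
Proposition~\ref{prop:basic}~i) reads $R_X(x)^2=(K_x,\varphi'(T_X)K_x)$. Hence
\begin{equation}\label{eq:grad}
\tr\big(\varphi'(T_X)S\big)\le r\sn{R_X}^2\qquad\text{for all }S\in\cals_r .
\end{equation}
Klein's inequality (see \cite{Ca}) states that for positive semidefinite $S,T$ of
finite rank
\begin{equation}\label{eq:klein}
F(S)\le F(T)+\tr\big(\varphi'(T)(S-T)\big).
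\end{equation}
Pairing a concave criterion with its derivative is the idea behind the equivalence
theorems of optimal design \cite{KW,Ch}. In finite dimension, $\Gamma$ and $D$
correspond to Bayesian D- and A-optimality. We combine it with a convexity property
in the variable $1/t$.

\begin{proposition}\label{prop:convex}
The function $u\mapsto F^*(1/u)$ is convex on $(0,\infty)$. In particular,
\begin{equation}\label{eq:doubling}
F^*(t)-F^*(t/q)\le(q-1)\,t\,\Delta(t)\qquad\text{for all }t>0,\ q\ge2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $F^*(1/u)=\sup_{S\in\cals_1}\tr\varphi(S/u)$, and both $a/(u+a)$ and
$\log(1+a/u)$ are convex in $u$ for $a\ge0$. Comparing the slopes on $[1/t,2/t]$ and
$[1/t,q/t]$ gives \eqref{eq:doubling}.
\end{proof}

\begin{proposition}\label{prop:lower}
For every $X$ and $r>0$ we have
\begin{equation}\label{eq:key}
r\sn{R_X}^2\ge F^*(r)-F(T_X/2).
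\end{equation}
Moreover, with $t=n/\lambda$,
\begin{equation}\label{eq:lower}
E_n^2\ge\Delta(t),\qquad\text{and}\qquad\sn{V_X}\ge\frac{D^*(t)}{2t}\quad\text{if }|X|\le n.
\end{equation}
\end{proposition}

\begin{proof}
For $a\ge0$ we have $\varphi(a)-a\varphi'(a)\le\varphi(a/2)$. It suffices to check this
for $\alpha=0$ and $\alpha=1$, where it follows from
\begin{equation}\label{eq:scalar}
\frac{a^2}{(1+a)^2}\le\frac a{2+a},\qquad
\log\frac{1+a}{1+a/2}\le\frac a{2+a}\le\frac a{1+a}.
\end{equation}
For $S\in\cals_r$, \eqref{eq:klein} and \eqref{eq:grad} now give
\[
F(S)\le\tr\big(\varphi(T_X)-T_X\varphi'(T_X)\big)+r\sn{R_X}^2\le F(T_X/2)+r\sn{R_X}^2,
\]
which proves \eqref{eq:key}. If $|X|\le n$ then $T_X/2\in\cals_{t/2}$, and $r=t$ yields
the bound on $E_n$. Finally, for $S\in\cals_t$ we have $T_X+S\in\cals_{2t}$ and
$B_X\succeq(I+T_X+S)^{-1}$. Thus
$2t\sn{V_X}\ge\tr(B_X(T_X+S))\ge D(T_X+S)\ge D(S)$.
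\end{proof}

\subsection{Sobolev, Gaussian and inverse multiquadric kernels}\label{sec:kernels}

Here $\Omega$ has nonempty interior, and $K$ is a Sobolev kernel of real order
$\tau>d/2$, a Gaussian $e^{-\varepsilon^2|x-y|^2}$, or an IMQ
$(1+\varepsilon^2|x-y|^2)^{-\beta}$, with $\varepsilon,\beta>0$. All of them are
H\"older continuous. Constants depend only on $K$ and $\Omega$, and $L,m$ are as in
\eqref{eq:m}. The order of $D^*$ is known.

\begin{theorem}[{\cite[Table 1, Remark 1, Proposition 12]{JAT}}]\label{th:jat}
For $t\ge1$ we have $D^*(t)\asymp t^{d/(2\tau)}$ for Sobolev kernels, and
$D^*(t)\asymp m^d$ for the Gaussian and the IMQ.
\end{theorem}

In \cite{JAT} this is stated for $N\ge t$ possibly repeated points of equal weight
$t/N$, uniformly in $N$. General weights follow as $N\to\infty$. For the IMQ, the upper
bound needs only an exponential moment of $\hat\Phi$, and the lower bound only
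$\hat\Phi(\omega)\ge ce^{-C|\omega|}$. From $D^*(t)\le\kappa t$ and
$\Gamma(S)=\int_0^1D(uS)\,du/u$ one also gets, for all $t>0$,
\begin{equation}\label{eq:gamma}
\Gamma^*(t)\le Ct^{d/(2\tau)}\quad\text{(Sobolev)},\qquad
\Gamma^*(t)\le C\log^{d+1}(e+t)\quad\text{(Gaussian, IMQ)}.
\end{equation}

The order of $D^*$ does not determine the size of an increment $D^*(t)-D^*(t/2)$. For
that we have to show that few eigenvalues of $S$ are comparable to $1$.

\begin{proposition}\label{prop:window}
For the Gaussian and the IMQ, $D(S)-D(S/2)\le Cm^{d-1}$ for all $t\ge1$ and
$S\in\cals_t$. Consequently $t\Delta(t)\le C(m^{d-1}+\alpha m^d)$.
\end{proposition}

\begin{proof}
The second claim follows from the first and Theorem~\ref{th:jat}. Indeed,
$t\Delta(t)\le\sup_{S\in\cals_t}(F(S)-F(S/2))$, and $\Gamma(S)-\Gamma(S/2)\le D(S)$ by
\eqref{eq:scalar}.

The IMQ needs separate tools and is treated in Appendix~\ref{app}. For the Gaussian we
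use a displacement argument, in the spirit of \cite{BT}. After scaling,
$K(x,y)=e^{-|x-y|^2/2}$ and $|x|\le r_0$ on $\Omega$. The nonzero eigenvalues of $S$
are those of
\[
G:=\big(\sqrt{w_iw_j}K(z_i,z_j)\big)_{ij}=\sum_{\nu\in\mathbb N_0^d}\frac{u_\nu u_\nu^T}{\nu!},
\qquad u_\nu:=\big(\sqrt{w_i}\,e^{-|z_i|^2/2}z_i^\nu\big)_i .
\]
Fix $k$ with $r_0^{2k}/k!\le1/2$, and let $Y$ be diagonal with entries
$(z_i)_1^k/\sqrt{k!}$, so that $Y^2\preceq I/2$. Since $(\nu_1+k)!\ge\nu_1!\,k!$, the
terms with $\nu_1\ge k$ have sum at most $YGY$.

Choose an integer $J\le Cm$ with $t\,r_0^{2J}/J!\le1$. The terms with $\nu_1<k$ and
$|\nu|<J$ form a matrix $G_1$ of rank at most $kJ^{d-1}$. Those with $|\nu|\ge J$ form
a matrix $G_2$ with
\[
\tr G_2=\sum_iw_ie^{-|z_i|^2}\sum_{l\ge J}\frac{|z_i|^{2l}}{l!}\le\frac{t\,r_0^{2J}}{J!}\le1 .
\]
Thus $G\preceq YGY+G_1+G_2$. The functional $D$ is subadditive, because
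$\tr A(I+A+A')^{-1}\le D(A)$ for $A,A'\succeq0$. Also
$D(YGY)=D(G^{1/2}Y^2G^{1/2})\le D(G/2)$. Hence $D(G)\le D(G/2)+kJ^{d-1}+1$.
\end{proof}

\section{Greedy selection and quasi-optimality}\label{sec:greedy}

We return to a general kernel. Fix a threshold $\theta\in(0,\infty]$ and start from the
empty set. At step $k=0,1,\dots$ select
\begin{equation}\label{eq:rule}
x_{k+1}\in\begin{cases}
\argmax_{x\in\Omega}V_k(x)&\text{if }\sn{V_k}>\theta\lambda\quad\text{(a $V$-step)},\\
\argmax_{x\in\Omega}R_k(x)&\text{otherwise}\quad\text{(an $R$-step)}.
\end{cases}
\end{equation}
Since $V_k$ is nonincreasing in $k$, all $V$-steps come first. For $\theta=\infty$ and
$\sigma=0$ the rule simply maximizes the power function $P_k$.

Adding a point where the derivative of a design criterion is largest goes back to Wynn
\cite{Wy}, and greedy minimization of the Bayesian risk in linear regression is studied
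in \cite{Mu}. Here we need to compare the size of the derivative, and not the value of
the criterion, with the best possible one.

Write $p_k:=\sn{R_k}^2$, let $T_k$ be the operator of the first $k$ points, and put
$F_k:=F(T_k)$. By Proposition~\ref{prop:basic}~iii), adding a point $y$ increases $D$
by $P_k(y)^2/(\lambda+V_k(y))$. It increases $\Gamma$ by
$\log(1+V_k(y)/\lambda)\ge V_k(y)/(\lambda+V_k(y))$. Hence
\[
F_{k+1}-F_k\ge\frac{R_k(x_{k+1})^2}{\lambda+V_k(x_{k+1})}\ge0 .
\]
For $\eta>0$ we call step $k$ \emph{$\eta$-regular} if
\[
F_{k+1}-F_k\ge\frac{p_k}{(1+\eta)\lambda}.
\]
In particular, every $R$-step with $V_k(x_{k+1})\le\eta\lambda$ is $\eta$-regular.

\begin{proposition}\label{prop:best}
Let $J\subset\{0,\dots,n-1\}$ be a set of at least two $\eta$-regular steps, and let
$b:=(1+\eta)n/|J|$. Then
\[
\min_{k\in J}p_k\le2b(8b-1)\,\Delta(n/\lambda).
\]
\end{proposition}

\begin{proof}
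Put $t:=n/\lambda$ and $\delta:=1/((1+\eta)\lambda)$, so that $\delta|J|=t/b$. By
\eqref{eq:key}, $rp_k\ge F^*(r)-F_k$. Therefore
\begin{equation}\label{eq:step}
F_{k+1}\ge\Big(1-\frac\delta r\Big)F_k+\frac\delta rF^*(r)\qquad\text{for }k\in J,\ r\ge\delta .
\end{equation}
The choice $r=\delta$ gives $F_{k+1}\ge F^*(\delta)$. If $F_k\ge F^*(s)$ for some
$s\ge\delta$, we take $r=2s$. Since
\[
\Big(1-\frac\delta{2s}\Big)\frac1s+\frac\delta{2s}\cdot\frac1{2s}
=\frac1s\Big(1-\frac\delta{4s}\Big)\le\frac1{s+\delta/4},
\]
\eqref{eq:step} and Proposition~\ref{prop:convex} give $F_{k+1}\ge F^*(s+\delta/4)$.

Steps outside $J$ do not decrease $F_k$. So after $j\ge1$ steps of $J$ its value is at
least $F^*((j+3)\delta/4)$, and for $j=\lfloor|J|/2\rfloor$ this is at least
$F^*(t/(8b))$. At least $|J|/2$ steps of $J$ remain, and each adds at least
$\delta\min_Jp_k$. As $F_n\le F^*(t)$, we conclude from \eqref{eq:doubling} that
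\[
\frac t{2b}\min_{k\in J}p_k\le F^*(t)-F^*\big(t/(8b)\big)\le(8b-1)\,t\,\Delta(t).\qedhere
\]
\end{proof}

Unlike $V_k$, the function $P_k$ may increase when a point is added. To pass from the
best iterate to the last one we use suffix averages, a device from the analysis of
subgradient methods \cite{SZ}.

\begin{proposition}\label{prop:last}
If $k<n$ and the steps $k,\dots,n$ are $\eta$-regular, then
$p_n\le(1+\eta)(en)^\eta p_k$.
\end{proposition}

\begin{proof}
For $1\le l\le n+1-k$ let $j:=n+1-l$, and let $A_l$ be the mean of $p_j,\dots,p_n$.
Since $T_{n+1}-T_j\in\cals_{l/\lambda}$, regularity, \eqref{eq:klein} and
\eqref{eq:grad} give
\[
lA_l\le(1+\eta)\lambda\,(F_{n+1}-F_j)\le(1+\eta)\,l\,p_j .
\]
Thus $p_j\ge A_l/(1+\eta)\ge(1-\eta)A_l$. For $l\ge2$ it follows that
$(l-1)A_{l-1}=lA_l-p_j\le(l-1+\eta)A_l$. Hence
\[
p_n=A_1\le A_{n+1-k}\prod_{l=1}^{n-k}\Big(1+\frac\eta l\Big)\le(1+\eta)\,p_k\,e^{\eta(1+\log n)} .\qedhere
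\]
\end{proof}

Let $n_0$ be the number of steps with $V_k(x_{k+1})>\min(\theta,1)\lambda$. It is finite
by Proposition~\ref{prop:cover}, and for $\theta\le1$ it is the number of $V$-steps. We
can now state the main result.

\begin{theorem}\label{th:main}
Let $K$ be a continuous positive definite kernel on a compact set $\Omega$, let
$\lambda>0$ and $0\le\sigma^2\le\lambda$, and let the points be selected by
\eqref{eq:rule} with $\theta\in(0,\infty]$.
\begin{enumerate}[i)]
\item For all $n\ge2n_0+2$,
\[
\sqrt{\Delta(n/\lambda)}\le E_n\le\min_{k\le n}\sn{R_k}\le16\sqrt{\Delta(n/\lambda)} .
\]
\item We have $\limsup_{n\to\infty}\min_{k\le n}\sn{R_k}/E_n\le\sqrt{14}$. If $K$ is
H\"older continuous, then also
\[
\limsup_{n\to\infty}\ \sn{R_n}/E_n\le\sqrt{14}.
\]
\item If $K$ is H\"older continuous, $\lambda\le1$ and $\theta=1/\log(e+1/\lambda)$, then
\[
\sn{R_n}\le C\sqrt{\Delta(n/\lambda)}\le CE_n\qquad\text{for all }n\ge2n_0+2,
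\]
where $C$ depends only on $K$ and $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<\eta\le\min(\theta,1)$ let $J_\eta$ be the set of $k<n$ with
$V_k(x_{k+1})\le\eta\lambda$. These cannot be $V$-steps, so they are $\eta$-regular
$R$-steps.

i) The first inequality is \eqref{eq:lower}, and the second holds by definition. For
$\eta=\min(\theta,1)$ we have $|J_\eta|\ge n-n_0\ge\max(2,n/2)$. So $b\le4$ in
Proposition~\ref{prop:best}, and $2b(8b-1)\le16^2$.

ii) Note that $E_n\ge\sqrt\kappa/(1+n\kappa/\lambda)>0$. Fix $\eta$. By
Proposition~\ref{prop:cover}, $|J_\eta|/n\to1$, so $b\to1+\eta$. For large $n$,
Proposition~\ref{prop:best} and \eqref{eq:lower} provide $k\in J_\eta$ with
\begin{equation}\label{eq:goodk}
p_k\le2b(8b-1)E_n^2\le16^2E_n^2 .
\end{equation}
Letting $n\to\infty$ and then $\eta\to0$ proves the first claim.

By Proposition~\ref{prop:basic}, for all $i\ge k$ we have
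\begin{equation}\label{eq:etan}
\sn{V_i}\le\sn{V_k}\le\sqrt{\kappa p_k}\le\eta_n\lambda,\qquad\eta_n:=16\sqrt\kappa\,E_n/\lambda .
\end{equation}
If $K$ is H\"older continuous, then $\eta_n\log n\to0$ by Proposition~\ref{prop:cover}.
Once $\eta_n\le\theta$, all steps $i\ge k$ are $\eta_n$-regular $R$-steps.
Proposition~\ref{prop:last} gives $p_n\le(1+o(1))p_k$, and the second claim follows
from \eqref{eq:goodk} in the same way.

iii) Here $\theta<1$. Take $k\in J_\theta$ with $p_k\le16^2\Delta(n/\lambda)$, as in i).
It is an $R$-step, so $\sn{V_k}\le\theta\lambda$, and \eqref{eq:etan} holds too. Thus
all steps $i\ge k$ are $\eta$-regular with $\eta=\min(\theta,\eta_n)$. By
Proposition~\ref{prop:last} it remains to bound $\eta\log(en)$. Let $\gamma$ be as in
Proposition~\ref{prop:cover}. If $n^{\gamma/2}\le1/\lambda$, then
$\theta\log(en)\le1+2/\gamma$. Otherwise
$\eta_n\le Cn^{-\gamma}/\lambda\le Cn^{-\gamma/2}$.
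\end{proof}

\begin{remark}
For $\theta\le1$ the bounds \eqref{eq:swh} remain valid for the rule \eqref{eq:rule}.
Indeed, $V_k\le\lambda$ at the selected points, so the rule coincides with that of
\cite{SWH} as long as $\sn{V_k}>\lambda$. Afterwards $\lambda+V_k\le2\lambda$.

At the endpoint $\sigma^2=\lambda$ we have $R_k^2=V_k$, and both kinds of step maximize
$V_k$. If $\Omega$ has no isolated points, Theorem~\ref{th:main} then applies to the
algorithm of \cite{SWH} itself, with $\sn{R_n}^2=\sn{Q_n}^2-\lambda$.
\end{remark}

\subsection{Convergence rates}

Combining Theorem~\ref{th:main} with Section~\ref{sec:kernels} gives explicit rates for
both classes of kernels in \eqref{eq:swh}.

\begin{theorem}\label{th:rates}
Let $\Omega$ be compact with nonempty interior, $0<\lambda\le1$ and
$0\le\sigma^2\le\lambda$. Let the points be selected by \eqref{eq:rule} with
$\theta=1/\log(e+1/\lambda)$, and let $L,m$ be given by \eqref{eq:m} with
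$t=n/\lambda$. The constants below depend only on $K$ and $\Omega$.
\begin{enumerate}[i)]
\item For Sobolev kernels and all $n\ge1$,
\[
\sn{R_n}\asymp E_n\asymp n^{-\tau/d+1/2}+(\lambda/n)^{1/2-d/(4\tau)} .
\]
\item For the Gaussian and the IMQ, and $n\ge C\log^{d+2}(e+1/\lambda)$,
\[
\sn{R_n}\le CE_n\qquad\text{and}\qquad\sn{R_n}^2\le C\,\frac{\lambda m^{d-1}+\sigma^2m^d}n .
\]
\item For the Gaussian and the IMQ, $\sn{V_X}\ge c\lambda m^d/n$ whenever $|X|\le n$,
and $E_n^2\ge c\sigma^2m^d/n$. For $\sigma=0$ and fixed $\lambda$,
$\limsup_{n\to\infty}nLE_n^2/m^d>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\mu\ge\lambda$ and $1\le j\le n_0$ we have
\begin{equation}\label{eq:vsteps}
j\log\big(1+\sn{V_{j-1}}/\mu\big)\le\Gamma^*(j/\mu).
\end{equation}
Indeed, add the first $j$ points one at a time, with $\mu$ in place of $\lambda$. By
Proposition~\ref{prop:basic}~ii), each of them increases $\Gamma$ by at least the
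logarithm on the left. This comparison of two parameters is taken from \cite{IT}.

i) For $n\ge2n_0+2$ the upper bound follows from Theorem~\ref{th:main}~iii), since
$\Delta(t)\le\Gamma^*(t)/t\le Ct^{d/(2\tau)-1}$ by \eqref{eq:gamma}. It is trivial for
$n=1$. For $2\le n\le2n_0+1$, take $j=\lfloor n/2\rfloor$ and
$\mu=\lambda+j^{1-2\tau/d}$ in \eqref{eq:vsteps}. The right hand side is at most
$C(j/\mu)^{d/(2\tau)}\le Cj$, so the logarithm is bounded. Hence
\[
\sn{R_n}^2\le\sn{V_{j-1}}\le C(\mu/j)^{1-d/(2\tau)},
\]
which is the claimed upper bound.

For the lower bound we may assume $\sigma=0$. Any $n$ points miss a ball in $\Omega$ of
radius $h\ge cn^{-1/d}$. A smooth bump of height one in this ball has regularized
interpolant zero and norm at most $Ch^{d/2-\tau}$. Thus $E_n\ge cn^{-\tau/d+1/2}$.
Moreover, for a large fixed $q$, Theorem~\ref{th:jat} and \eqref{eq:gamma} give
$D^*(t)-D^*(t/q)\ge ct^{d/(2\tau)}$. By \eqref{eq:doubling} and \eqref{eq:lower},
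$E_n^2\ge ct^{d/(2\tau)-1}$.

ii) If $n_0\ge1$, take $j=n_0$ and $\mu=\lambda$ in \eqref{eq:vsteps}. With
\eqref{eq:gamma} this gives $n_0\theta\le C(1/\theta+\log n_0)^{d+1}$. Distinguishing
whether $\log n_0\le1/\theta$ or not, we get $n_0\le C\theta^{-d-2}$. Now apply
Theorem~\ref{th:main}~iii) and Proposition~\ref{prop:window}.

iii) The first two claims follow from \eqref{eq:lower}, Theorem~\ref{th:jat} and
$R_X^2\ge\alpha V_X$. For the last one, let $L_j,m_j$ belong to $n=2^j$. By
\eqref{eq:lower} and Theorem~\ref{th:jat}, for large $N$,
\[
\frac1\lambda\sum_{j=1}^N2^jE_{2^j}^2\ge D^*(2^N/\lambda)-D^*(1/\lambda)\ge c\,m_N^d .
\]
Since $L_j/j\to\log2$, we have $\sum_{j\le N}m_j^d/L_j=O(m_N^d)$. So
$2^jE_{2^j}^2=o(m_j^d/L_j)$ is impossible.
\end{proof}

\begin{remark}
For exact data, iii) shows that the rate in ii) is attained along a subsequence for the
IMQ. For the Gaussian the same holds up to a factor $\log L$ in the squared error. In
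one dimension the rate is $\sn{P_n}\le C\sqrt{\lambda/n}$ for both kernels. For Sobolev
kernels the rule of \cite{SWH} also has the rate in i), by \cite{IT,JAT}, so there the
modification changes only constants.
\end{remark}

\section{An example}\label{sec:example}

We conclude by showing that maximizing $Q_n$ is in general not quasi-optimal for the
error. Theorem~\ref{th:main}~ii) applies to the kernel below, so the rule
\eqref{eq:rule} gives $\sn{P_n}\le4E_n$ for all large $n$.

\begin{proposition}
Let $\lambda=1$ and $\sigma=0$. There is a H\"older continuous kernel on $[0,1]$ for
which the rule of \cite{SWH} gives $\min_{k\le n}\sn{P_k}\ge\frac18n^{1/4}E_n$ for
infinitely many $n$.
\end{proposition}

\begin{proof}
Let $N_1:=2$ and $N_{i+1}:=N_i^5$. Divide the block $[2^{-i},2^{1-i}]$ into $N_i+1$
equal cells. Give $N_i$ of them the weight $1/N_i$, and one special cell the weight
$N_i^{-3}$. For a cell $I$ of weight $a_I$, let $\psi_I$ be the continuous trapezoid
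which vanishes outside $I$ and equals $1$ on its middle third. Put
$K(x,y):=\sum_Ia_I\psi_I(x)\psi_I(y)$.

In block $i$ the functions $\sqrt{a_I}\psi_I$ have height at most $N_i^{-1/2}$ and slope
at most $6N_i^{3/2}$. They are therefore uniformly H\"older of order $1/4$. Their
supports do not overlap, so $K$ is H\"older continuous. They form an orthonormal basis
of $\calh$ in which $T_X$ is diagonal. With $\nu_I:=\sum_l\psi_I(x_l)^2$, we get on $I$
\[
V_X=\frac{a_I\psi_I^2}{1+a_I\nu_I},\qquad P_X^2=\frac{a_I\psi_I^2}{(1+a_I\nu_I)^2}.
\]

Let $N:=N_i$ and $n:=N^4/2$. One of the $N$ ordinary cells of block $i$ has
$\nu_I\le n/N$ after $n$ steps. Hence $\sn{V_k}\ge(N+n/N)^{-1}>N^{-3}$ for all $k\le n$.
On the special cell of this block $V_k\le N^{-3}$, so no point is selected there. Thus
$\sn{P_k}^2\ge N^{-3}$ for all $k\le n$.

For comparison, put $N^4/4$ distinct points on the plateau of the special cell. Put
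$N^3/8$ distinct points on the plateau of every other cell of the first $i$ blocks.
There are at most $2N$ such cells, each of weight at least $1/N$, so we use at most $n$
points. On the first $i$ blocks $P_X^2\le1/(a_I\nu_I^2)\le64N^{-5}$. On the later ones
$P_X^2\le1/N_{i+1}=N^{-5}$. Hence $E_n\le8N^{-5/2}$, and the ratio is at least
$N/8\ge n^{1/4}/8$.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:window} for the IMQ}\label{app}

After scaling, $\varepsilon=1$ and $|x|\le r_0$ on $\Omega$. We have
$K(x,y)=\int\varrho(\omega)e^{i\omega\cdot(x-y)}d\omega$, where $\varrho$ is a positive
multiple of $|\omega|^{\beta-d/2}\mathrm K_{d/2-\beta}(|\omega|)$ and $\mathrm K$ is the
modified Bessel function \cite[Theorems 6.13 and 8.15]{W}. So $\varrho$ is integrable,
and with $s:=\beta-(d+1)/2$,
\begin{equation}\label{eq:rho}
\varrho(\omega)\ge c(1+|\omega|)^se^{-|\omega|},\qquad
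\varrho(\omega)=c'|\omega|^se^{-|\omega|}\big(1+O(1/|\omega|)\big)\quad\text{for }|\omega|\ge1 .
\end{equation}
Let $a_1\ge a_2\ge\dots$ be the eigenvalues of $S=\sum_jw_jK_{z_j}\otimes K_{z_j}$. For
any fixed $q>1$,
\begin{equation}\label{eq:anyq}
D(S)-D(S/q)=\sum_j\frac{(q-1)a_j}{(1+a_j)(q+a_j)}\asymp\sum_j\frac{a_j}{(1+a_j)^2}.
\end{equation}
It therefore suffices to bound either side of \eqref{eq:anyq}, for one value of $q$.

\subsection*{The case $d=1$}

The native space on $\R$ consists of the functions
$f(z)=\int y(\omega)e^{i\omega z}d\omega$ with $\|f\|^2=\int|y|^2/\varrho<\infty$. They
are holomorphic for $|\operatorname{Im}z|<1/2$ and bounded on smaller strips. Split $y$
at $|\omega|=1$. By \eqref{eq:rho}, $f(\cdot+ir)$ is then the sum of a function whose
derivatives of each order are bounded by $C\|f\|$, and a function of
$H^{-s/2}(\R)$-norm at most $C\|f\|$. This is uniform in $|r|<1/2$.

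Let $\pi_k$ be the Chebyshev polynomial of degree $k\ge1$ for $[-r_0,r_0]$, so that
$|\pi_k|\le1$ on $\Omega$. There is $q_0<1$ such that
$|1/\pi_k(z)|\le Cq_0^k/(1+|z|)$ for $|\operatorname{Im}z|\ge1/8$. By Cauchy's estimate,
each fixed derivative of $1/\pi_k$ obeys such a bound for $|\operatorname{Im}z|\ge1/4$.

If $f$ vanishes at the $k$ zeros of $\pi_k$, then $g:=f/\pi_k$ is holomorphic in the
strip, and
\[
\|g(\cdot+ir)\|_{H^{-s/2}}\le Cq_0^k\|f\|\qquad\text{for }1/4\le|r|<1/2 .
\]
On smaller strips $g(z)=O(1/(1+|z|))$, so $g(\cdot+ir)$ has Fourier transform
$e^{-r\omega}\hat g(\omega)$. Letting $r\to\pm1/2$ and using \eqref{eq:rho} gives
$\|g\|\le Cq_0^k\|f\|$. Fix $k$ so that $\|g\|^2\le\|f\|^2/2$.

There is a space of dimension $j+k$ on which $\sum_lw_lf(z_l)^2\ge a_{j+k}\|f\|^2$. It
has a subspace of dimension $j$ vanishing at the zeros of $\pi_k$. Since $|g|\ge|f|$ on
$\Omega$, division by $\pi_k$ maps it to a space of dimension $j$ on which
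$\sum_lw_lg(z_l)^2\ge2a_{j+k}\|g\|^2$. The max-min principle gives $a_j\ge2a_{j+k}$.
Hence $\sum_ja_j/(1+a_j)^2\le\sum_j\min(a_j,1/a_j)\le4k$.

\subsection*{The case $d\ge2$}

Put $e_\omega:=(\sqrt{w_j}e^{i\omega\cdot z_j})_j$. For a positive integrable $\rho$ let
$G_\rho:=\int\rho(\omega)e_\omega e_\omega^*\,d\omega$ and
$N_\rho(\omega):=e_\omega^*(I+G_\rho)^{-1}e_\omega$. Then $D(G_\rho)=\int\rho N_\rho$,
and $G_\varrho$ has the same nonzero eigenvalues as $S$. By \eqref{eq:ridge},
\begin{equation}\label{eq:lev}
N_\rho(\omega)=\min_y\Big\{\int\frac{|y|^2}\rho+\Big|e_\omega-\int y(\zeta)e_\zeta\,d\zeta\Big|^2\Big\}.
\end{equation}
The product $\rho N_\rho$ is the ridge leverage function of \cite{AK}, and estimating
it by test functions in \eqref{eq:lev} is an idea from that paper.

\paragraph{Step 1: averaging over frequency shifts.}
Let $\chi$ be the uniform probability density on the unit ball, and set
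\[
q:=\int\chi(\xi)e^{\xi_1}d\xi>1,\qquad
\rho:=\min\big\{\varrho/q,\ 1/(\chi*\varrho^{-1})\big\}.
\]
If $y$ is the minimizer for $N_\rho(\omega)$, we test $N_\varrho(\omega+\xi)$ with
$y(\cdot-\xi)$. This leaves the second term of \eqref{eq:lev} unchanged. Averaging over
$\xi$ and using $\chi*\varrho^{-1}\le1/\rho$, we get $\chi*N_\varrho\le N_\rho$. Hence
\[
\int(\chi*\rho)N_\varrho\le\int\rho N_\rho=D(G_\rho)\le D(S/q).
\]
For $|\xi|\le1$ and large $|\omega|$, \eqref{eq:rho} gives
$\varrho(\omega+\xi)/\varrho(\omega)=e^{-\xi\cdot\omega/|\omega|}(1+O(1/|\omega|))$. So,
up to factors $1+O(1/|\omega|)$, we have $\chi*\varrho^{\pm1}=q\varrho^{\pm1}$, then
$\rho=\varrho/q$, and finally $\chi*\rho=\varrho$. Since $\chi*\rho\ge0$, it follows
that $\varrho-\chi*\rho\le C\varrho/(1+|\omega|)$ everywhere. Thus
\begin{equation}\label{eq:defect}
D(S)-D(S/q)\le C\int\frac{\varrho(\omega)N_\varrho(\omega)}{1+|\omega|}\,d\omega .
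\end{equation}

\paragraph{Step 2: a bound on $N_\varrho$.}
Let $|\omega|\le L$. Set $(M,u,\varrho_0):=(|\omega|,\omega/|\omega|,\varrho(\omega))$
if $|\omega|\ge1$, and $(M,u,\varrho_0):=(1,0,1)$ otherwise. We claim that
\begin{equation}\label{eq:levbound}
\varrho_0N_\varrho(\omega)\le C\log^d(20L/M).
\end{equation}
With $h(r):=\min(r^2/M,|r|)$ we have
\begin{equation}\label{eq:weight}
\frac{\varrho_0e^{-u\cdot\xi}}{\varrho(\omega+\xi)}\le Ce^{3h(|\xi|)}\le C\prod_{l=1}^de^{3d\,h(\xi_l)} .
\end{equation}
For $|\omega|<1$ this follows from \eqref{eq:rho} and $h(r)\ge|r|-1$. For
$|\omega|\ge1$, the exponential factors in \eqref{eq:rho} are controlled by
$|\omega+\xi|-|\omega|-u\cdot\xi\le2h(|\xi|)$. The ratio of the algebraic factors is
bounded if $|\xi|\le M/2$, and otherwise it is at most
$C(1+|\xi|)^{|s|}\le Ce^{h(|\xi|)}$.

Let $\epsilon:=1/(3d)$ and $g(z):=Z^{-1}\exp(-M(\cosh\epsilon z-1))$, where
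$Z\asymp M^{-1/2}$ is chosen so that $\int_\R g=1$. For real $x$ and
$|r|\le1/\epsilon$ we have $\cos\epsilon r\ge\max(1/2,1-\epsilon^2r^2/2)$, and so
\begin{equation}\label{eq:g}
|g(x+ir)|\le CM^{1/2}e^{M\epsilon^2r^2/2}\exp\big(-\tfrac M2(\cosh\epsilon x-1)\big).
\end{equation}
Shift the contour in $\hat g(\xi):=\int g(x)e^{-i\xi x}dx$ by
$r=\min(|\xi|/(M\epsilon^2),1/\epsilon)$. This gives
$|\hat g(\xi)|\le Ce^{-r|\xi|/2}$, and hence $|\hat g(\xi)|^2\le Ce^{-3d\,h(\xi)}$.

Put $W:=r_0+\epsilon^{-1}\log(20L/M)$ and test \eqref{eq:lev} with
\[
y(\omega+\xi):=e^{-u\cdot\xi/2}\prod_{l=1}^d\frac{\sin W\xi_l}{\pi\xi_l}\,\hat g(\xi_l).
\]
By \eqref{eq:weight}, $\varrho_0\int|y|^2/\varrho\le CW^d$. By Fourier inversion,
\[
\int y(\zeta)e^{i\zeta\cdot x}d\zeta=e^{i\omega\cdot x}\prod_{l=1}^d\int_{-W}^Wg(x_l-v+iu_l/2)\,dv .
\]
Taken over the whole line, each integral on the right equals $1$. For $x\in\Omega$ and
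$|v|\ge W$ we have $\cosh\epsilon(x_l-v)\ge10L/M$. We use this in one half of the last
exponent of \eqref{eq:g} and integrate the other half. Each factor then differs from
$1$ by at most $Ce^{5M/4-5L/2}\le Ce^{-L}$. So the second term in \eqref{eq:lev} is at
most $Cte^{-2L}\le C$. Since $\varrho_0\le C$, this proves \eqref{eq:levbound}.

\paragraph{Step 3: integration.}
Split \eqref{eq:defect} at $|\omega|=1$ and $|\omega|=L$. By \eqref{eq:levbound} and
Theorem~\ref{th:jat}, and since $d\ge2$,
\[
D(S)-D(S/q)\le C\Big(\log^d(20L)+\int_1^LM^{d-2}\log^d\frac{20L}M\,dM+\frac{D(S)}L\Big)\le CL^{d-1}.
\]
Together with \eqref{eq:anyq} this completes the proof.\qed

\end{document}
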